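\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{Robust Chinese Remainder Theorem with Short Random Moduli and Reciprocal Exponential Sums beyond the Vinogradov Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic range of the robust Chinese remainder theorem (CRT) is governed by the fractional parts of $x/m$, where $m$ runs over the moduli.
When there are many short moduli, $x$ is enormous compared with $m$.
Vinogradov's method shows that these fractional parts, for $m\le B$, are equidistributed only up to $\log x=o((\log B)^{3/2})$.
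This paper proves equidistribution for $B^{3/2}\le x\le\exp(B^{o(1)})$, where the upper limit is best possible.
We apply this to $L$ independent uniform moduli $m_i\in(B,2B]$ with remainder error bounds $\lfloor\theta_im_i\rfloor$, where the prescribed levels $\theta_i$ lie in a fixed compact subinterval of $(0,1/6)$.
If $\log B/\log L\to\infty$ and $\log B=o(L)$, then with probability tending to one the dynamic range is $e^{o(L)}\prod_i(4\theta_i)^{-1}$.
The first of these two conditions cannot be dropped.
The same method gives cancellation in incomplete Kloosterman sums of length $B\le\ell$ to any modulus $\ell$ whenever $\log B/\log\log\ell\to\infty$.
It also gives the error term $O(x(\log x)^{\varepsilon})$, for every $\varepsilon>0$, for the summatory functions of Euler's function and of the sum of divisors.
This lowers Walfisz's exponent $2/3$ to $\varepsilon$.
\end{abstract}

\section{Introduction}

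The Chinese remainder theorem (CRT) represents a large integer by its remainders modulo several small moduli.
In phase unwrapping, modulo sampling, and analog residue arithmetic, all of these remainders are measured with errors.
Robust CRT asks that the folding integers, i.e., the quotients of the unknown integer by the moduli, still be recovered exactly \cite{WangXia}.
The length of the longest initial interval on which this is possible is the \emph{dynamic range}.

The dependence of the dynamic range on the error level was determined for two moduli in \cite{XiaoXiaHuo}, and for general moduli with a common error bound in \cite{XiaoHuang}.
Guo and Xia \cite{GuoXia} recently gave an exact characterization when each remainder has its own error bound.
It expresses the dynamic range as a minimum over pairs of folding integer vectors, and it leaves open how large that minimum is.
Good moduli have been designed for a few channels \cite{Yan}.
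The purpose of the CRT, however, is to obtain a very large range from many short moduli.
This raises the question studied here.
If each of $L$ channels has its own fixed relative error level, what dynamic range do typical moduli provide, and how short may they be?

Two integers at distance $s$ can be confused only if $s/m_i$ is close to an integer for every modulus $m_i$.
The question therefore concerns the distribution of $s/m$ modulo one, for $m$ of size $B$ and for every $s$ up to $e^{CL}$.
Random prime moduli were considered in \cite{ShparlinskiSteinfeld,XiaoHuang}.
When the relative errors tend to zero quickly enough, one can count the divisors of the integers near $s$.
At a fixed relative error level this gives nothing, and one needs cancellation in the \emph{reciprocal exponential sum}
\begin{equation}\label{eq:basic}
\sum_{m\le B}\exp(2\pi\mathrm i\,x/m).
\end{equation}

The sum \eqref{eq:basic} is classical.
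Vinogradov's method saves a factor $\exp(-c(\log B)^3/(\log x)^2)$, so it gives cancellation up to $\log x=o((\log B)^{3/2})$; see \cite{Walfisz,SaffariVaughan}.
For robust CRT this requires moduli with more than $L^{2/3}$ digits.
The same limit is the source of the exponent $2/3$ in Walfisz's estimate \cite{Walfisz}
\[
\sum_{n\le x}\sigma(n)=\frac{\pi^2}{12}x^2+O\bigl(x(\log x)^{2/3}\bigr)
\]
for the sum of divisors.
It also appears in his estimate for Euler's function $\varphi$, whose error term was refined by Liu \cite{Liu} to $O(x(\log x)^{2/3}(\log\log x)^{1/3})$.
For incomplete Kloosterman sums to a modulus $\ell$, which are the modular analogue of \eqref{eq:basic}, the work of Karatsuba, Korolev, and Bourgain and Garaev reaches lengths $\exp((\log\ell)^{2/3+\varepsilon})$ \cite{Karatsuba,Korolev,BourgainGaraev}.
To our knowledge, the exponent $2/3$ has not been lowered in any of these problems.

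This paper removes that limit.
Theorem~\ref{thm:sum} shows that \eqref{eq:basic} is $o(B)$ for $B^{3/2}\le x\le\exp(B^{o(1)})$, even after inserting any multiplicative coefficient bounded by one.
It gives the corresponding result for Kloosterman sums.
For the random moduli of Definition~\ref{def:model}, which need only $\omega(\log L)$ digits, Theorem~\ref{thm:range} then determines the exponential growth rate of the dynamic range under prescribed non-uniform error levels.
Theorem~\ref{thm:all} gives a lower bound that holds for all error level vectors of that model at once.
Corollary~\ref{cor:walfisz} replaces Walfisz's exponent $2/3$ by any $\varepsilon>0$, for both $\sigma$ and $\varphi$.

The proof works with folding integers and uses no polynomial approximation of the phase.
We show that if \eqref{eq:basic} is large, then many folding integers of $x$ fall into few residue classes modulo many small primes.
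The corresponding pairs of moduli and remainders are then often collinear modulo these primes.
Since these pairs are small, however large $x$ may be, many of them are collinear in the plane.
This forces a nonzero integer of size comparable to a power of $x$ to have too many prime factors.

Several ingredients are borrowed.
Splitting off prime factors of the variable and counting congruences between sums of reciprocals are the basis of Karatsuba's method \cite{Karatsuba,BourgainGaraev}.
The passage from few residue classes to collinearity is a form of Gallagher's larger sieve \cite{Gallagher} with a determinant in place of a difference, an idea used by Helfgott and Venkatesh \cite{HelfgottVenkatesh}.
The step that connects them, Lemma~\ref{lem:classes}, appears to be new.

Section~\ref{s2} describes the model.
Section~\ref{s3} proves the exponential sum estimate and can be read on its own.
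Section~\ref{s4} determines the dynamic range.
Section~\ref{s5} treats sharpness and the classical error terms, and Section~\ref{s6} concludes.

\emph{Notation:}
Logarithms are natural.
We write $\ee(\xi)=\exp(2\pi\mathrm i\xi)$, and $\|\xi\|$ is the distance from $\xi$ to the nearest integer.
The notation $U\ll V$ means $U=O(V)$.
Averages $\E$ and probabilities $\Prob$ over finite sets are uniform.
In a fraction $\bar d/p$ or a congruence modulo $p$, the symbol $\bar d$ denotes the inverse of $d$ modulo $p$.
An integer is \emph{$y$-smooth} if it has no prime factor larger than $y$, and $\Psi(B,y)$ counts the $y$-smooth integers in $[1,B]$.

\section{Problem Setup}\label{s2}

For moduli $m_1,\ldots,m_L$ and an integer $N\ge0$, write
\[
N=n_i(N)m_i+r_i(N),\qquad 0\le r_i(N)<m_i .
\]
The $n_i(N)$ are the folding integers and the $r_i(N)$ are the remainders.
Given a vector $\bt=(\tau_1,\ldots,\tau_L)$ of nonnegative integers, one observes integers $\widetilde r_i\in[0,m_i-1]$ with $|\widetilde r_i-r_i(N)|\le\tau_i$.
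The dynamic range $D(\bt)$ is the largest $D$ such that the observation determines all folding integers whenever $0\le N<D$.

Call two nonnegative integers $N,N'$ an \emph{ambiguous pair} if their folding integer vectors differ and $|r_i(N)-r_i(N')|\le2\tau_i$ for all $i$.
These inequalities say exactly that $N$ and $N'$ can produce the same observation.
Hence, as in \cite[Lemma 1 and Theorem 3]{GuoXia}, $D(\bt)$ is the least value of $\max\{N,N'\}$ over ambiguous pairs.

\begin{defn}[Short random moduli]\label{def:model}
Fix $0<\theta_-\le\theta_+<1/6$.
Let $L\to\infty$, and let $B=B(L)$ be an integer with
\begin{equation}\label{eq:regime}
\frac{\log B}{\log L}\to\infty,\qquad \frac{\log B}{L}\to0 .
\end{equation}
The moduli $m_1,\ldots,m_L$ are independent uniform integers in $(B,2B]$.
For an \emph{error level vector} $\bth\in[\theta_-,\theta_+]^L$, put
\[
\tau_i=\lfloor\theta_im_i\rfloor,\qquad
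\gamma(\bth)=\frac1L\sum_{i=1}^L\log\frac1{4\theta_i}.
\]
\end{defn}

\begin{remark}
The constant $1/6$ is forced by the interval $(B,2B]$.
For $N=2B$ and $N'=\lfloor 2B/3\rfloor$, the remainders modulo any $m\in(B,2B]$ differ by at most $m/3+1$.
If all levels exceed a constant larger than $1/6$, then $D(\bt)\le2B$ for large $B$, whatever the moduli.
\end{remark}

The following lemma translates ambiguity into a statement about fractional parts.

\begin{lemma}\label{lem:diff}
Let $m_i\in(B,2B]$, and let $\bth$ and $\bt$ be as in Definition~\ref{def:model}.

(i) If $N,N'$ is an ambiguous pair, then $s=|N-N'|$ satisfies $s\ge2B/3$ and $\|s/m_i\|\le2\theta_i$ for all $i$.

(ii) Fix $\delta\in(0,1)$ and let $B$ be large.
If an integer $s\ge2B$ satisfies $\|s/m_i\|\le2(1-\delta)\theta_i$ for all $i$, then $D(\bt)\le s+B$.
\end{lemma}

\begin{proof}
For (i), the number $N-N'$ is within $2\tau_i$ of $(n_i(N)-n_i(N'))m_i$.
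This multiple is nonzero for some $i$, and then $s\ge m_i-2\tau_i\ge2B/3$.

For (ii), write $s\equiv d_i\pmod{m_i}$ with $|d_i|\le2(1-\delta)\theta_im_i\le2\tau_i$.
Let $N'=\lceil4\theta_+B\rceil\le B$ and $N=N'+s$.
Then $0\le N'+d_i<6\theta_+m_i+1\le m_i$, so $r_i(N)-r_i(N')=d_i$.
The folding integers of $N'$ are zero and those of $N$ are positive, so the pair is ambiguous.
\end{proof}

\section{Reciprocal Exponential Sums}\label{s3}

In this section, we first study averages over products of primes drawn from fixed intervals.
We then cover most integers up to $B$ by such product sets.

Fix $0<\eta<1/10$.
Throughout the section, $B$ is a real number that is sufficiently large in terms of $\eta$, and implied constants may depend on $\eta$.
Put
\begin{equation}\label{eq:param}
b=\log B,\qquad k=\lceil10/\eta\rceil,\qquad t=\lceil b^{\eta}\rceil,\qquad z=\exp(b^{\eta}).
\end{equation}
Thus $t^k\ge b^{10}$, and $z$ exceeds every fixed power of $b$.

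\subsection{Folding Integers Modulo Small Primes}

Call a set of primes \emph{dense at scale $A$} if it lies in $(A,2A]$ and has at least $A/b^5$ elements.
Let $\mathcal P,\mathcal Q_1,\ldots,\mathcal Q_k,\mathcal R$ be pairwise disjoint sets of primes that are dense at scales $P,Q_1,\ldots,Q_k,R$, where
\begin{equation}\label{eq:scales}
z\le P\le Q_j\le Z\le B,\qquad j=1,\ldots,k .
\end{equation}
Let $m_0$ be a positive integer with $m_0r\le B$ for all $r\in\mathcal R$.
Let $X$ be an integer of any size.
For $r\in\mathcal R$, define its folding integer $n_r$ and remainder $\rho_r$ by
\begin{equation}\label{eq:fold}
X=n_r\,m_0r+\rho_r,\qquad 0\le\rho_r<m_0r .
\end{equation}
We examine the consequences of the inequality
\begin{equation}\label{eq:bias}
\E_{p\in\mathcal P,\,r\in\mathcal R}\left|\E_{d}\,\beta(d)\,\ee\!\left(\frac{X}{m_0rpd}\right)\right|\ge\frac4b .
\end{equation}
Here $d=q_1\cdots q_k$ with independent uniform $q_j\in\mathcal Q_j$, and $\beta$ is any function with $|\beta|\le1$.

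The inner average essentially depends on $n_r$ modulo $p$ and modulo all values of $d$.
We will replace these values by a random grid of $t^k$ products formed from only $kt$ primes.
Such a grid is large enough to constrain $n_r$ modulo $p$.
Its least common multiple is small enough that the rest of the dependence on $n_r$ can be fixed by the pigeonhole principle.

\begin{lemma}\label{lem:classes}
If \eqref{eq:bias} holds, then there are a set $\mathcal R'\subseteq\mathcal R$ with $|\mathcal R'|\ge R/(2b^6Z^{2kt})$ and sets $U_p\subseteq\mathbb Z/p\mathbb Z$ with $|U_p|\le P^{1/3}$ such that
\[
\Prob_{p\in\mathcal P,\,r\in\mathcal R'}\bigl(n_r\bmod p\in U_p\bigr)\ge\frac1{2b}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of the grid.}
Choose $q_{j,i}\in\mathcal Q_j$ independently and uniformly for $1\le j\le k$ and $1\le i\le t$.
For $\mathbf i=(i_1,\ldots,i_k)\in\{1,\ldots,t\}^k$, put $d_{\mathbf i}=\prod_jq_{j,i_j}$.
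Define
\[
F(p,r)=\E_{\mathbf i}\,\beta(d_{\mathbf i})\,\ee\!\left(\frac X{m_0rpd_{\mathbf i}}\right).
\]
Each $d_{\mathbf i}$ has the distribution of $d$.
By the triangle inequality, the expectation of $\E_{p,r}|F(p,r)|$ over the grid is at least $4/b$.

Let $h=\lceil\log P/(9\log b)\rceil$, so that $1\le h\le b<P$.
For $p\in\mathcal P$, let $\pi_p$ be the proportion of tuples $(\mathbf i_1,\ldots,\mathbf i_{2h})$ for which
\begin{equation}\label{eq:energy}
\bar d_{\mathbf i_1}+\cdots+\bar d_{\mathbf i_h}\equiv\bar d_{\mathbf i_{h+1}}+\cdots+\bar d_{\mathbf i_{2h}}\pmod p .
\end{equation}
The proportion of tuples whose two halves are equal as multisets is at most $(h/t^k)^h\le b^{-9h}\le1/P$.
For any other tuple, the difference of the two sides of \eqref{eq:energy} is a polynomial of degree $k$ in the independent variables $\bar q_{j,i}$.
It is nonzero modulo $p$, because it has a nonzero integer coefficient of absolute value at most $h<p$.
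Each variable takes any given value modulo $p$ with probability at most
\[
\frac{Q_j/p+1}{Q_j/b^5}\le\frac{2b^5}{P}.
\]
We use the Schwartz--Zippel bound \cite{Schwartz} in the following form, which has the usual proof by induction on the number of variables.
A nonzero polynomial of degree $k$ over a field, evaluated at independent variables whose point masses are at most $\lambda$, vanishes with probability at most $k\lambda$.
It follows that the expectation of $\pi_p$ is at most $3kb^5/P$.

Call $p$ \emph{good} if $\pi_p\le3kb^6/P$.
By Markov's inequality, each $p$ fails to be good with probability at most $1/b$.
Since $|F|\le1$, we can fix a grid for which
\begin{equation}\label{eq:goodgrid}
\E_{p,r}\,\mathbf 1_{\{p\text{ good}\}}|F(p,r)|\ge3/b .
\end{equation}

\emph{Separation of the moduli.}
Let $G=\prod_{j,i}q_{j,i}\le(2Z)^{kt}\le Z^{2kt}$.
Every $d_{\mathbf i}$ divides $G$.
For $c\in\mathbb Z/G\mathbb Z$ and $u\in\mathbb Z/p\mathbb Z$, define
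\[
H_{p,c}(u)=\E_{\mathbf i}\,\beta(d_{\mathbf i})\,\ee\!\left(\frac{c\bar p}{d_{\mathbf i}}\right)\ee\!\left(\frac{u\bar d_{\mathbf i}}p\right).
\]
We have $|X/(m_0r)-n_r|<1$ and $1/(pd)\equiv\bar p/d+\bar d/p\pmod1$.
Hence $|F(p,r)-H_{p,n_r}(n_r)|\le2\pi/z\le1/b$.

For good $p$, let $U_{p,c}=\{u:|H_{p,c}(u)|\ge1/b\}$, and otherwise let $U_{p,c}=\emptyset$.
By \eqref{eq:goodgrid}, the average of $\mathbf 1_{\{p\text{ good}\}}|H_{p,n_r}(n_r)|$ is at least $2/b$.
Since $|H_{p,c}|\le1$, this gives
\begin{equation}\label{eq:inlist}
\Prob_{p,r}\bigl(n_r\bmod p\in U_{p,\,n_r\bmod G}\bigr)\ge1/b .
\end{equation}
For good $p$, expanding the power and using orthogonality gives
\[
\sum_{u\bmod p}|H_{p,c}(u)|^{2h}\le p\,\pi_p\le6kb^6 .
\]
Therefore $|U_{p,c}|\le6kb^{6+2h}\le6kb^8P^{2/9}\le P^{1/3}$.

Finally, partition $\mathcal R$ according to $n_r\bmod G$.
The classes with fewer than $|\mathcal R|/(2bG)$ elements contribute at most $1/(2b)$ to \eqref{eq:inlist}.
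So on one of the other classes, say the one with residue $c$, the conditional probability is at least $1/(2b)$.
Take this class as $\mathcal R'$, and take $U_p=U_{p,c}$.
\end{proof}

\subsection{Collinear Remainders}

The folding integers may be arbitrarily large, so the conclusion of Lemma~\ref{lem:classes} cannot be contradicted by counting prime factors of their differences.
We transfer it to the points $(r,\rho_r)$, which lie in $[0,B]^2$.

\begin{lemma}\label{lem:line}
If \eqref{eq:bias} holds, then some line in the plane contains at least $R/Z^{3kt}$ of the points $(r,\rho_r)$, $r\in\mathcal R$.
\end{lemma}

\begin{proof}
Take $\mathcal R'$ and $U_p$ from Lemma~\ref{lem:classes}.
Since $2b^6P\le Z^2\le Z^{kt}$, it suffices to find a line with at least $|\mathcal R'|/P$ points.
We may thus assume $|\mathcal R'|\ge P$.

Choose $p\in\mathcal P$ and $r_1,r_2,r_3\in\mathcal R'$ independently and uniformly.
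Let $\alpha_p$ be the proportion of $r\in\mathcal R'$ with $n_r\bmod p\in U_p$.
Two applications of H\"older's inequality give
\begin{equation}\label{eq:triple}
\Prob\bigl(n_{r_1}\equiv n_{r_2}\equiv n_{r_3}\!\!\pmod p\bigr)\ge\frac{\E_p\,\alpha_p^3}{P^{2/3}}\ge\frac1{8b^3P^{2/3}}.
\end{equation}
Consider the integer
\[
\Delta=\det\begin{pmatrix}1&r_1&\rho_{r_1}\\1&r_2&\rho_{r_2}\\1&r_3&\rho_{r_3}\end{pmatrix}.
\]
Its absolute value is twice the area of a triangle in $[0,B]^2$, so $|\Delta|\le B^2$.
If the three folding integers are congruent to $u$ modulo $p$, then \eqref{eq:fold} gives $\rho_{r_j}\equiv X-um_0r_j\pmod p$ for $j=1,2,3$.
Hence $p\mid\Delta$.

A nonzero $\Delta$ has at most $3b$ prime factors, so $\Prob(\Delta\ne0,\ p\mid\Delta)\le3b/|\mathcal P|\le3b^6/P$.
By \eqref{eq:triple} and $P\ge z$,
\[
\Prob(\Delta=0,\ r_1\ne r_2)\ge\frac1{8b^3P^{2/3}}-\frac{3b^6}P-\frac1{|\mathcal R'|}\ge\frac1P .
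\]
Thus there are distinct $r_1,r_2$ for which at least $|\mathcal R'|/P$ choices of $r_3$ give $\Delta=0$.
All these points lie on one line.
\end{proof}

\subsection{The Exponential Sum Estimate}

We use two standard bounds with absolute implied constants \cite[Chapters III.3 and III.5]{Tenenbaum}.
For every multiplicative function $\lambda$ with $0\le\lambda\le1$, and for every $y\ge2$,
\begin{equation}\label{eq:standard}
\sum_{m\le B}\lambda(m)\ll B\exp\Bigl(\sum_{p\le B}\frac{\lambda(p)-1}p\Bigr),
\qquad
\Psi(B,y)\ll B\exp\Bigl(-\frac{\log B}{2\log y}\Bigr).
\end{equation}

\begin{thm}[Reciprocal exponential sums]\label{thm:sum}
Let $\varepsilon>0$ and $B\ge3$, and let $f$ be a multiplicative function with $|f|\le1$.

(i) For every real $x\ge3B$,
\[
\frac1B\Bigl|\sum_{m\le B}f(m)\,\ee\Bigl(\frac xm\Bigr)\Bigr|
\ll\frac{(\log B)^{\varepsilon}}{\log\min\{B,x/B\}}+\exp\Bigl(-\frac{\log B}{8\log\log x}\Bigr).
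\]

(ii) For all integers $\ell\ge B$ and $a$ with $\gcd(a,\ell)=1$,
\[
\frac1B\Bigl|\sum_{\substack{m\le B\\ \gcd(m,\ell)=1}}f(m)\,\ee\Bigl(\frac{a\bar m}\ell\Bigr)\Bigr|
\ll\frac{(\log B)^{\varepsilon}}{\log B}+\exp\Bigl(-\frac{\log B}{8\log\log\ell}\Bigr).
\]
The implied constants depend only on $\varepsilon$.
\end{thm}

\begin{proof}
We may assume that $\varepsilon<1/2$ and that $B$ is large.
Take $\eta=\varepsilon/5$ in \eqref{eq:param}.

\emph{Reduction to an integer numerator.}
In case (i), put $X=\lfloor x\rfloor$, $Y=x$, and $v=\log\min\{B,x/B\}$.
In case (ii), assume $0<a<\ell$, put $Y=\ell$ and $v=b$, and redefine $f$ to vanish on integers that are not coprime to $\ell$.
By the CRT, choose an integer $X$ with $\ell X\equiv-a\pmod m$ for all $m\le B$ coprime to $\ell$.
Then $a\bar m/\ell\equiv X/m+a/(\ell m)\pmod1$ for these $m$.

In both cases, the sum differs from $\sum_{m\le B}f(m)\ee(X/m)$ by $O(b)$.
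The assertion is trivial if $v\le b^{5\eta}$, so assume $b^{5\eta}<v\le b$.
Put
\[
Z=\exp(vb^{-3\eta}),\qquad y=\max\{\exp(b^{1-\eta}),(\log Y)^4\}.
\]
Then $z<Z<y$ and $Z\le B$.

\emph{Regular integers.}
Divide $(z,\infty)$ into consecutive \emph{cells} of the form $(A,(1+b^{-2})A]$.
Call a cell \emph{thin} if it contains fewer than $A/b^5$ primes.
For a positive integer $m$, list its prime factors above $z$, with multiplicity, as $p_1\le\cdots\le p_J$.
Call $m$ \emph{regular} if
\begin{itemize}
\item[(a)] the $p_j$ lie in distinct cells, none of which is thin;
\item[(b)] at least $k+1$ distinct $p_j$ are at most $Z$;
\item[(c)] $m$ has a prime factor larger than $y$;
\item[(d)] $m\le B(1+b^{-2})^{-k-2}$.
\end{itemize}

We count the integers $m\le B$ that are not regular.
Only $O(b^3)$ cells meet $[1,B]$, so $O(B/b^2)$ integers have a prime factor in a thin cell.
The number with two prime factors in one cell is at most $B\sum_{z<p\le B}p^{-1}(b^{-2}+p^{-1})\ll B/b$.
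Condition (d) excludes $O(B/b^2)$ integers.
For (b), apply \eqref{eq:standard} to $\lambda(m)=\eta^{\omega(m)}$, where $\omega(m)$ counts the distinct prime factors of $m$ in $(z,Z]$.
By Mertens' theorem, the number of integers with $\omega(m)\le k$ is
\[
\ll\eta^{-k}B\Bigl(\frac{\log z}{\log Z}\Bigr)^{1-\eta}\ll\frac{Bb^{5\eta}}v .
\]
Condition (c) excludes
\[
\Psi(B,y)\ll B\exp(-b^{\eta}/2)+B\exp\Bigl(-\frac b{8\log\log Y}\Bigr)
\]
integers.
All of these counts are within the asserted bound.

\emph{Blocks.}
A regular $m$ has $J\ge k+2$.
Its \emph{block} is the set of integers obtained by replacing each of $p_1,\ldots,p_{k+1},p_J$ by an arbitrary prime of the same cell.
These replacements preserve the order of the cells and all other prime factors.
Hence two blocks are equal or disjoint.
By (d), every block lies in $[1,B]$.
The blocks cover all regular integers, so it remains to show that the average of $f(m)\ee(X/m)$ over each block has absolute value less than $4/b$.

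Suppose that this fails for some block.
Its elements are written uniquely as $m_0\,p\,q_1\cdots q_k\,r$, where $m_0$ is fixed and $p,q_1,\ldots,q_k,r$ run over the primes in the cells of $p_1,\ldots,p_{k+1},p_J$.
These sets are dense at the scales given by the left endpoints of the cells.
The scales satisfy \eqref{eq:scales} and $R\ge y/2$.
All factors are pairwise coprime, so multiplicativity gives \eqref{eq:bias} with $\beta=f$.

By Lemma~\ref{lem:line}, a line contains at least $R/K$ of the points $(r,\rho_r)$, where $K=Z^{3kt}$.
We have $\log K\le6kvb^{-2\eta}$ and $\log R\ge b^{1-\eta}-1$.
Therefore
\begin{equation}\label{eq:many}
K\le e^{v/2},\qquad R/K\ge R^{1/2}\ge\tfrac12(\log Y)^2 .
\end{equation}
Take two of these points, with abscissas $r_1<r_2$.
The equation of the line is
\begin{equation}\label{eq:line}
g\rho_r=g'r+T,\qquad
g=r_2-r_1,\quad g'=\rho_{r_2}-\rho_{r_1},\quad T=r_2\rho_{r_1}-r_1\rho_{r_2}.
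\end{equation}
Here $1\le g<B$ and $|T|\le B^2$.
Since $\rho_r\equiv X\pmod r$, every prime $r$ on the line divides $gX-T$.

\emph{The contradiction.}
In case (ii), each such $r$ either divides $\ell$ or satisfies $\ell X\equiv-a\pmod r$.
In either event it divides $\ell(ga+T\ell)$.
This integer is nonzero, because $1\le g<\ell$ and $\gcd(a,\ell)=1$.
Its absolute value is at most $2Y^4$, so it has $O(\log Y)$ prime factors.
This contradicts \eqref{eq:many}.

In case (i), we have $|gX-T|\le2Y^2$, and the same contradiction arises unless $gX=T$.
If $gX=T$, then \eqref{eq:fold} and \eqref{eq:line} show that $n_r=-g'/(gm_0)$ is constant on the line.
Any two primes $r<r'$ on it then satisfy $X/(m_0r)-X/(m_0r')<1$, and hence
\[
r'-r<\frac{m_0rr'}X\le\frac{4BR}x\le4Re^{-v}.
\]
The line thus contains at most $1+4Re^{-v}$ points, which is less than $R/K$ by \eqref{eq:many}.
This completes the proof.
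\end{proof}

By Weyl's criterion, part (i) with $f=1$ shows that the numbers $x/m$, $m\le B$, become equidistributed modulo one whenever $B\to\infty$, $x\ge B^{3/2}$, and $\log\log x=o(\log B)$.

\section{Dynamic Range for Short Random Moduli}\label{s4}

We now work in the model of Definition~\ref{def:model}.
All limits are taken as $L\to\infty$.
An event holds \emph{with high probability} if its probability tends to one.

\subsection{Remainders Modulo a Random Modulus}

The first lemma applies to every difference $s$ in the relevant range.

\begin{lemma}\label{lem:every}
Let $m$ be a uniform integer in $(B,2B]$.

(i) We have $\E\,\ee(x/m)=o(1)$ uniformly for $B^{3/2}\le|x|\le e^{L^2}$.
For each fixed $C$, the distribution of $s/m$ modulo one tends to the uniform distribution, uniformly for $B^{3/2}\le s\le e^{CL}$.

(ii) With high probability, no integer $s\in[2B/3,B^{3/2}]$ satisfies $\|s/m_i\|\le2\theta_+$ for all $i$.
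\end{lemma}

\begin{proof}
For (i), note that $\log\log|x|\le2\log L=o(\log B)$.
Apply Theorem~\ref{thm:sum}(i) with $f=1$ at $B$ and $2B$, and then apply Weyl's criterion.

For (ii), fix $w$ with $2\theta_+<w<1/3$.
Write $m=\lceil B\xi\rceil$ with $\xi$ uniform in $(1,2]$, and put $\alpha=s/B\ge2/3$.
Then $|s/m-\alpha/\xi|\le B^{-1/2}$.
The interval $[\alpha/2,\alpha]$ is contained in no interval $[j-w,j+w]$ with $j\in\mathbb Z$, because $\alpha>w$ and $(j+w)/(j-w)<2$ for $j\ge1$.
Thus $\Prob(\|\alpha/\xi\|>w)$ is a positive continuous function of $\alpha\ge2/3$.
It tends to $1-2w$ as $\alpha\to\infty$, so it is bounded below by some $c>0$.
The probability that some $s$ as in (ii) exists is therefore at most $B^{3/2}(1-c)^L$, which tends to zero by \eqref{eq:regime}.
\end{proof}

For the upper bound on the dynamic range, we need much stronger cancellation, but only for most numerators.
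Fix a large constant $\kappa$, and let $\mathcal M$ be the set of integers in $(B,2B]$ that are not $B^{1/\kappa}$-smooth.
By \eqref{eq:standard}, the proportion of $(B,2B]$ outside $\mathcal M$ is at most $\nu=C_1e^{-\kappa/2}$, where $C_1$ is absolute.
We take $\kappa\ge1$ large enough that $\nu\le1/4$.
Define $\chi(x)=\E_{m\in\mathcal M}\,\ee(x/m)$.
Lemma~\ref{lem:every}(i) gives, for large $L$,
\begin{equation}\label{eq:chi}
|\chi(x)|\le3\nu,\qquad B^{3/2}\le|x|\le e^{L^2}.
\end{equation}

\begin{lemma}\label{lem:most}
Let $V$ be an integer such that $(\log V)/L$ lies between two positive constants.
For large $L$, at most $V^{1-1/(10\kappa)}$ integers $x$ with $|x|\le V$ satisfy $|\chi(x)|>L^{-2}$.
\end{lemma}

\begin{proof}
Put $y=B^{1/\kappa}$ and $h=\lfloor\log V/(4\log2B)\rfloor$.
By \eqref{eq:regime}, we have $h\to\infty$, $h\le L$, and $L^{4h}=V^{o(1)}$.
Also, $|\chi(x)|^{2h}=\E\,\ee(x\xi)$, where
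\[
\xi=\sum_{j=1}^h\frac1{u_j}-\sum_{j=h+1}^{2h}\frac1{u_j}
\]
and the $u_j$ are independent and uniform in $\mathcal M$.
If $\xi\ne0$, then $V^{-1/2}\le(2B)^{-2h}\le|\xi|\le1/2$.
The average of $\ee(x\xi)$ over $|x|\le V$ then has absolute value at most $V^{-1/2}$.

If $\xi=0$, then every prime dividing one $u_j$ divides another.
Join two indices when their integers share a prime factor larger than $y$.
This graph has no isolated vertex.
Take the smaller color class of a two-colored spanning forest and enlarge it to a set $I$ of $h$ indices.
Every index outside $I$ has a neighbor in $I$.

For a fixed $I$, the integers $u_j$, $j\in I$, have at most $2\kappa h$ prime factors larger than $y$.
Each of these primes divides a uniform element of $\mathcal M$ with probability at most $4/y$.
Hence
\[
\Prob(\xi=0)\le4^h(8\kappa h/y)^h\le y^{-h/2}=V^{-1/(8\kappa)+o(1)} .
\]
The average of $|\chi(x)|^{2h}$ over $|x|\le V$ is thus at most $V^{-1/(8\kappa)+o(1)}$.
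Markov's inequality finishes the proof.
\end{proof}

\subsection{Dynamic Range for Given Error Levels}

\begin{thm}[Dynamic range of short random moduli]\label{thm:range}
In the model of Definition~\ref{def:model}, let $\bth\in[\theta_-,\theta_+]^L$ be chosen for each $L$ before the moduli are drawn.
For every $\varepsilon>0$, with high probability,
\[
\Bigl|\frac1L\log D(\bt)-\gamma(\bth)\Bigr|\le\varepsilon .
\]
\end{thm}

\begin{proof}
Write $\gamma=\gamma(\bth)$, and note that $0.4<\gamma\le\log(1/(4\theta_-))$.

\emph{Lower bound.}
Let $B^{3/2}\le s\le e^{(\gamma-\varepsilon)L}$.
By Lemma~\ref{lem:every}(i), the probability that $\|s/m_i\|\le2\theta_i$ for all $i$ is
\[
\prod_{i=1}^L\bigl(4\theta_i+o(1)\bigr)=e^{-\gamma L+o(L)},
\]
uniformly in $s$.
With high probability there is no such integer $s$.
Lemma~\ref{lem:every}(ii) excludes the smaller values.
By Lemma~\ref{lem:diff}(i), $D(\bt)\ge e^{(\gamma-\varepsilon)L}$.

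\emph{Upper bound.}
We use the second moment method.
Let $S=\lceil e^{(\gamma+\varepsilon)L}\rceil$.
Fix $\delta\in(0,1/2)$ with $(1-\delta)^{-2}\le e^{\varepsilon/2}$, and put $w_i=2(1-\delta)\theta_i$.
Let $\phi_i$ be the function of period one that equals $1$ for $\|\xi\|\le(1-\delta)w_i$, vanishes for $\|\xi\|\ge w_i$, and is linear in between.
Its mean $\mu_i$ is at least $4(1-\delta)^2\theta_i$, and its Fourier coefficients satisfy $|\widehat\phi_i(j)|\ll(1+j^2)^{-1}$.
Below, $C$ is a large constant depending only on $\delta$ and $\theta_-$.
Since $\nu$ decays exponentially in $\kappa$, we can fix $\kappa$ so that
\begin{equation}\label{eq:kappa}
C\nu\le\min\{\varepsilon/4,\ 1/(100\kappa)\}.
\end{equation}

Let $I=\{i:m_i\notin\mathcal M\}$.
With high probability $|I|\le2\nu L$.
Condition on such a set $I$ and on its moduli.
The other moduli are independent and uniform in $\mathcal M$.
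Let $\mathcal S_0$ be the set of integers $s\in[0,S]$ with $\|s/m_i\|\le w_i$ for all $i\in I$.
For each $i\in I$, cut the circle into $\lceil1/w_i\rceil$ equal arcs.
Take the product of arcs containing the most points $(s/m_i)_{i\in I}$, and subtract the least corresponding $s$ from the others.
This gives $|\mathcal S_0|\ge Se^{-C\nu L}$.

Let $\mathcal E$ be the set of integers $|x|\le2L^2S$ with $|\chi(x)|>L^{-2}$ or $|x|<B^{3/2}$.
By Lemma~\ref{lem:most} and $\gamma>0.4$, we have $|\mathcal E|\le Se^{-L/(30\kappa)}$.
Let $\mathcal S$ consist of those $s\in\mathcal S_0$ with $js\notin\mathcal E$ for $1\le|j|\le L^2$.
At most $2L^2|\mathcal E|$ elements are removed, so \eqref{eq:kappa} gives
\[
|\mathcal S|\ge\tfrac12Se^{-C\nu L}.
\]

For $s\in\mathcal S$, put $W_s=\prod_{i\notin I}\phi_i(s/m_i)/\mu_i$.
Fourier expansion gives $\E\,\phi_i(s/m_i)/\mu_i=1+O(L^{-2})$, so $\E W_s=1+O(1/L)$.
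For $s,s'\in\mathcal S$, it gives
\[
\E W_sW_{s'}=\prod_{i\notin I}\Bigl(1+O(L^{-2})+\mu_i^{-2}\sum_{j,j'}\widehat\phi_i(j)\widehat\phi_i(j')\chi(js+j's')\Bigr),
\]
where the sum is over $0<\max\{|j|,|j'|\}\le L^2$.
Call these numbers $js+j's'$ the \emph{frequencies} of the pair.
A frequency in $\mathcal E$ must have $j'\ne0$.
There are three kinds of pairs.

First, if no frequency lies in $\mathcal E$, then $\E W_sW_{s'}=1+O(1/L)$.

Second, suppose that some frequency lies in $\mathcal E$, but all have absolute value at least $B^{3/2}$.
Then \eqref{eq:chi} gives $\E W_sW_{s'}\ll e^{C\nu L}$.
For each $s$, there are at most $9L^4|\mathcal E|$ such $s'$.
The total contribution of these pairs, divided by $|\mathcal S|^2$, is $O(L^4e^{2C\nu L-L/(30\kappa)})=o(1)$.

Third, suppose that some frequency has absolute value less than $B^{3/2}$.
For each $s$, there are $O(L^4B^{3/2})=e^{o(L)}$ such $s'$.
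Since $W_{s'}\le\prod_i\mu_i^{-1}\le e^{(\gamma+\varepsilon/2)L}$, their total contribution, divided by $|\mathcal S|^2$, is at most $e^{C\nu L-\varepsilon L/2+o(L)}=o(1)$.

Thus $\sum_{s\in\mathcal S}W_s$ has mean $(1+o(1))|\mathcal S|$ and variance $o(|\mathcal S|^2)$, uniformly in the conditioning.
By Chebyshev's inequality, with high probability some $W_s$ is positive.
This $s$ lies in $[B^{3/2},S]$ and satisfies $\|s/m_i\|\le w_i$ for all $i$.
Lemma~\ref{lem:diff}(ii) gives $D(\bt)\le S+B\le e^{(\gamma+2\varepsilon)L}$.
As $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{All Error Levels for One Set of Moduli}

The error levels may be unknown when the moduli are chosen.
The next result allows them to depend on the moduli.
It therefore gives an explicit subset of the tolerable region studied in \cite{GuoXia}.

\begin{thm}\label{thm:all}
In the model of Definition~\ref{def:model}, for every $\varepsilon>0$, the following holds with high probability.
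For all $\bth\in[\theta_-,\theta_+]^L$ with $\gamma(\bth)\ge1$,
\[
\frac1L\log D(\bt)\ge\gamma(\bth)-1-\log\gamma(\bth)-\varepsilon .
\]
\end{thm}

\begin{proof}
Let $\gamma_0=\log(1/(4\theta_-))$, which we may assume to be at least $1$.
Fix $\lambda\in[0,1-1/\gamma_0]$.
The continuous periodic function $\phi(\xi)=\max\{2\|\xi\|,4\theta_-\}^{-\lambda}$ has mean at most $1/(1-\lambda)$.
For $B^{3/2}\le s\le e^{\gamma_0L}$, Lemma~\ref{lem:every}(i) and Markov's inequality show that
\begin{equation}\label{eq:markov}
\prod_{i=1}^L\phi(s/m_i)\le s\,e^{\varepsilon L/2}(1-\lambda)^{-L}
\end{equation}
fails with probability at most $e^{-\varepsilon L/2+o(L)}/s$.
Summing over $s$, we see that with high probability \eqref{eq:markov} holds for all these integers.
We may also assume the conclusion of Lemma~\ref{lem:every}(ii).

Let $s\le e^{\gamma_0L}$ be the difference of an ambiguous pair for some $\bth$.
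By Lemma~\ref{lem:diff}(i), we have $s>B^{3/2}$, and the left side of \eqref{eq:markov} is at least $e^{\lambda\gamma(\bth)L}$.
Hence
\[
\frac1L\log s\ge\lambda\gamma(\bth)+\log(1-\lambda)-\frac\varepsilon2 .
\]
This inequality is trivial for $s>e^{\gamma_0L}$.
Apply it for every $\lambda$ in a fixed, sufficiently fine finite subset of $[0,1-1/\gamma_0]$, and choose $\lambda$ closest to $1-1/\gamma(\bth)$.
\end{proof}

\section{Special Cases and Connections}\label{s5}

\subsection{Sharpness of the Ranges}

We use Dickman's theorem: for fixed $u\ge1$, the proportion of $B^{1/u}$-smooth integers in $[1,B]$, and also in $(B,2B]$, tends to a positive limit \cite[Chapter III.5]{Tenenbaum}.

\begin{remark}[Range of the numerator]
The limit $\exp(B^{o(1)})$ cannot be replaced by $\exp(B^{\alpha})$ for any fixed $\alpha\in(0,1)$, even for $f=1$.
Let $y=B^{\alpha/2}$, and let $x_0$ be $\lceil B^2\rceil$ times the least common multiple of the $y$-smooth integers up to $B$.
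Then $\log x_0\le(y+3)\log B$.
The Fej\'er kernel is nonnegative, so for every positive integer $J$,
\[
\sum_{|j|<J}\Bigl(1-\frac{|j|}J\Bigr)\sum_{m\le B}\ee\Bigl(\frac{jx_0}m\Bigr)\ge J\,\Psi(B,y)\ge cJB,
\]
where $c=c(\alpha)>0$.
Take a constant $J>2/c$.
Then some $x=jx_0$ with $1\le j<J$ makes \eqref{eq:basic} at least $cB/4$ in absolute value.
\end{remark}

\begin{remark}[Size of the saving]
For general multiplicative $f$, the saving in Theorem~\ref{thm:sum} cannot exceed the order $\log B$.
Let $f(p)=\ee(-x/p)$ for primes $p\in(B/2,B]$, and let $f$ vanish at all other prime powers.
The sum is then of order $B/\log B$.
\end{remark}

\begin{remark}[Length of the moduli]
Theorem~\ref{thm:range} fails if $B\to\infty$ and $B\le L^A$ for a fixed $A\ge1$.
With high probability, at least $cL$ of the moduli are then $\sqrt L$-smooth, where $c=c(A)>0$.
They have a common multiple $s_0$ with $2B\le s_0\le(2B)^{\sqrt L+1}=e^{o(L)}$.
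Let all error levels equal $\theta$.
The pigeonhole principle, applied to the other moduli, gives $1\le j\le\lceil1/\theta\rceil^{(1-c)L}$ with $\|js_0/m_i\|\le\theta$ for all $i$.
By Lemma~\ref{lem:diff}(ii),
\[
\frac1L\log D(\bt)\le(1-c)\log\lceil1/\theta\rceil+o(1).
\]
For small fixed $\theta$, this is bounded away from $\log(1/(4\theta))$.
\end{remark}

\subsection{The Error Terms of Walfisz}

Let $\psi(\xi)=\xi-\lfloor\xi\rfloor-1/2$, so that $\psi(x/m)$ is the centered and normalized remainder of $x$ modulo $m$.

\begin{cor}\label{cor:walfisz}
For every $\varepsilon>0$, every multiplicative $f$ with $|f|\le1$, and every $x\ge3$,
\begin{equation}\label{eq:psi}
\sum_{m\le x}\frac{f(m)}m\,\psi\Bigl(\frac xm\Bigr)\ll_\varepsilon(\log x)^\varepsilon .
\end{equation}
Consequently,
\[
\sum_{n\le x}\sigma(n)=\frac{\pi^2}{12}x^2+O_\varepsilon\bigl(x(\log x)^\varepsilon\bigr),
\qquad
\sum_{n\le x}\varphi(n)=\frac3{\pi^2}x^2+O_\varepsilon\bigl(x(\log x)^\varepsilon\bigr).
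\]
\end{cor}

\begin{proof}
We may assume that $\varepsilon<1/2$ and that $x$ is large.
Let $H=\lceil\log x\rceil$.
By Vaaler's theorem \cite{Vaaler}, there are coefficients with $|c_j|\le1/|j|$ and $|c_j'|\le1/H$ such that, for all real $\xi$,
\[
\Bigl|\psi(\xi)-\sum_{1\le|j|\le H}c_j\ee(j\xi)\Bigr|\le\sum_{|j|\le H}c_j'\ee(j\xi).
\]
Put $B_0=\exp((\log x)^\varepsilon)$ and $A(B)=\sum_{m\le B}f(m)\psi(x/m)$.
For $B_0\le B\le x/B_0$, apply Theorem~\ref{thm:sum}(i) to the numerators $jx$, $1\le j\le H$.
As coefficients we use $f$, its complex conjugate, and $1$.
The second term in that bound is at most $1/\log x$, so
\[
\frac{|A(B)|}B\ll\frac{(\log x)^\varepsilon\log\log x}{\log\min\{B,x/B\}} .
\]
For other $B$, use $|A(B)|\le B$.
By partial summation, the sum in \eqref{eq:psi} equals
\[
\frac{A(x)}x+\int_1^x\frac{A(B)}{B^2}\,dB\ll(\log x)^\varepsilon(\log\log x)^2 .
\]
This proves \eqref{eq:psi}, since $\varepsilon$ is arbitrary.

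Next, $\lfloor\xi\rfloor(\lfloor\xi\rfloor+1)=(\xi-\psi(\xi))^2-1/4$.
Therefore
\[
\sum_{n\le x}\sum_{m\mid n}f(m)\frac nm
=\frac{x^2}2\sum_{m=1}^\infty\frac{f(m)}{m^2}-x\sum_{m\le x}\frac{f(m)}m\psi\Bigl(\frac xm\Bigr)+O(x).
\]
Taking $f=1$ gives the formula for $\sigma$.
Taking the M\"obius function gives the formula for $\varphi$.
\end{proof}

Both summatory functions jump by about $x$ at primes, so no negative power of $\log x$ is possible in these error terms.
Jacobi's four-square formula also shows that the number of points of $\mathbb Z^4$ in the ball of radius $\sqrt x$ about the origin is
\[
1+8\sum_{n\le x}\sigma(n)-32\sum_{n\le x/4}\sigma(n)=\frac{\pi^2}2x^2+O_\varepsilon\bigl(x(\log x)^\varepsilon\bigr).
\]

\section{Conclusion}\label{s6}

This paper determined the exponential growth rate of the dynamic range for short random moduli, under non-uniform relative error levels in a compact subinterval of $(0,1/6)$.
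The number of digits of the moduli only has to grow faster than $\log L$.
The main tool was an estimate for reciprocal exponential sums that holds up to the limit imposed by smooth numbers.
It also treated very short Kloosterman sums and lowered Walfisz's exponent from $2/3$ to any positive number.
The argument relies on the small prime factors of typical integers, so it does not cover prime moduli.
That case, and efficient decoding for short random moduli, are left open here.

\end{document}
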